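# A Sliced SAA Method with Vanishing KKT Residuals for Stochastic Programs with Semismooth Objective and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a non-smooth, non-convex stochastic program and ask for a point, computed from samples, that nearly satisfies the KKT conditions of the true problem. In general neither sample average approximation (SAA) nor its smoothed version provides one. We assume that the integrand has an integrable Lipschitz modulus, and that the feasible set is compact and defined by deterministic semismooth constraints and a convex abstract constraint satisfying a constraint qualification. For semismooth integrands, we show that globally solving SAA problems on affine slices of the feasible set yields feasible points whose true KKT residual and optimality gap tend to zero almost surely. If the integrand and the constraint functions are differences of uniformly Lipschitz convex functions, adaptive slicing attains the residual $O(n^{5/2}N^{-1/2}\log^2N)$ with $n$ variables and $2N$ samples. For merely Lipschitz integrands, no method makes the residual vanish on all problems. Within this larger class, one can come within distance $\delta_N$ of points with vanishing residual on all problems with semismooth expectation if and only if $\log\log(1/\delta_N)=o(N)$. These results concern the number of samples, not running time.

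**Key Words.** Sample average approximation, KKT residual, semismoothness, difference of convex functions, sharp minimum, stochastic mathematical program with equilibrium constraints.

**2020 Mathematics Subject Classification.** 90C15, 90C26, 90C33, 49J52.

## 1 Introduction

Lin, Luo and Zhang [9], extending work of Xu and Zhang [20], study the problem

$$
\begin{aligned}
\min\quad & F(x):=\mathbb E[f(x,\xi)]\\
\text{s.t.}\quad & x\in\mathcal X,\quad g(x)\le0,\quad h(x)=0,
\end{aligned}\tag{1.1}
$$

where $\mathcal X\subseteq R^n$ and the functions $f(\cdot,\xi)$, $g$, $h$ are locally Lipschitz. They smooth these functions and replace the expectation by a sample average. Under gradient consistency and a constraint qualification, they prove that KKT points of the approximations accumulate at *weak* KKT points of (1.1). In a weak KKT system, the subdifferential of $F$ is replaced by the expectation of the Clarke generalized gradients of $f$, which may be much larger.

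A user of such a method holds a computed point $x_N$ and wants it to nearly satisfy the KKT conditions of (1.1). A statement about accumulation points does not give this, even when they are global minimizers. For example, let $F(x)=|x|+x/2$. For every $\epsilon>0$, the minimizer of $\sqrt{x^2+\epsilon^2}+x/2$ is negative, and $F'=-1/2$ there. Dropping the smoothing does not solve the problem. Tian and Royset [18], answering a question of Shapiro and Xu [17], show that subdifferentials of sample averages need not converge uniformly, even for convex integrands. Areces, Duchi and Sommers [2] give a convex example in which the failure occurs at an exact SAA minimizer.

We know of three kinds of positive results.

- One may accept a guarantee about subgradients at points *near* $x_N$. See Davis and Drusvyatskiy [4] for weakly convex integrands, and Kornowski, Liu and Talwar [8] for Goldstein stationarity.
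- One may impose structure that restores uniform convergence of subdifferentials, as do Ruan [15] and Tian and Royset [19]. By [18], such conditions necessarily exclude some convex integrands.
- Areces, Duchi and Sommers [2, 3] obtain a small residual at $x_N$ itself without uniform convergence. They treat convex integrands and, in [3], monotone operators. This is the work closest to ours.

In this paper we obtain the third kind of guarantee without convexity. Under the standing Assumption 2.1 (an integrable Lipschitz modulus, a compact feasible set, convex $\mathcal X$, semismooth $g$ and $h$, and a constraint qualification), we prove the following.

1. For **semismooth** integrands, there is a method with feasible output whose true KKT residual and optimality gap tend to zero almost surely. The probability of exceeding a fixed tolerance decays exponentially if the Lipschitz modulus has an exponential moment (Theorem 3.1). Semismooth functions include all finite compositions of convex and $C^1$ functions.
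2. If the integrand and the constraint functions are **differences of uniformly Lipschitz convex functions**, the residual can be made $O(n^{5/2}N^{-1/2}\log^2N)$, uniformly over distributions (Theorem 4.1). The power of $N$ is optimal.
3. For **merely Lipschitz** integrands, every method fails on some problem with $F(x)=|x-\theta|/3$ on $[0,1]$. For problems with semismooth $F$, a guarantee at distance $\delta_N$ from the output is possible exactly when $\log\log(1/\delta_N)=o(N)$ (Theorems 5.1 and 5.2).

To see the idea, suppose that $F$ has a non-smooth valley. An SAA minimizer can slide along the valley to a place where the sample is atypical, and miss the kink there. If the position along the valley is fixed in advance, this cannot happen. The remaining problem has a sharp minimum, which SAA finds exactly. Our main geometric lemma says that a suitable slice exists near every minimizer of every semismooth function, and can be taken from a fixed countable family.

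Several ingredients are borrowed. Exact recovery of sharp minima by SAA is due to Shapiro and Homem-de-Mello [16] in the convex case. Selection among candidates by a second sample is standard; see [6]. Section 4 uses approximate minimizers in the sense of Ekeland [5], repeated re-centring of a penalty in the spirit of [1], and a volume argument of the kind used for cutting plane methods [12], here applied to sets of subgradients.

## 2 Preliminaries

We write $B(x,r)$ for the closed Euclidean ball, $\partial$ for the limiting subdifferential, and $\varphi'(x;d)$ for the one-sided directional derivative. The feasible set of (1.1) is $C$ and the optimal value is $F^*$. For a set $S$ and $x\in S$, the *slope* of $\varphi$ on $S$ at $x$ is

$$
|\nabla\varphi|_S(x):=\limsup_{S\setminus\{x\}\ni z\to x}\frac{\max\{\varphi(x)-\varphi(z),0\}}{\|z-x\|}.
$$

It is $0$ at isolated points, and we omit $S$ when $S=R^n$. If $\varphi$ is locally Lipschitz and directionally differentiable, then $\varphi(x+d)=\varphi(x)+\varphi'(x;d)+o(\|d\|)$. Consequently

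$$
|\nabla\varphi|_S(x)=\max\{-\varphi'(x;d):\ d\in T_S(x),\ \|d\|\le1\},\tag{2.1}
$$

where $T_S(x)$ is the Bouligand tangent cone.

**Definition 2.1** A locally Lipschitz, directionally differentiable function $\varphi:R^n\to R$ is *semismooth* if, at every $x$,

$$
\varphi'(x+d;d)-\varphi'(x;d)=o(\|d\|)\quad\text{as }d\to0.\tag{2.2}
$$

A map is semismooth if its components are.

This is Mifflin's notion [10]; see [14, Theorem 2.3]. Convex functions and $C^1$ functions are semismooth, and so are compositions of semismooth maps [10].

The following assumption is in force in Sections 2–5.

**Assumption 2.1**

(i) $\mathcal X$ is closed and convex, and $C$ is nonempty and compact.

(ii) Each $f(x,\cdot)$ is measurable and integrable. Each $f(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on $R^n$, where $\mathbb E[\kappa]\le L$ and $L>0$.

(iii) The maps $g$ and $h$ are semismooth. At every $x\in C$, the conditions

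$$
0\in\partial(\lambda^Tg+\mu^Th)(x)+\mathcal N_{\mathcal X}(x),\qquad\lambda\ge0,\qquad\lambda^Tg(x)=0
$$

imply $(\lambda,\mu)=0$.

The constraint qualification in (iii) follows from the Jourani constraint qualification used in [9]. In (ii), Lipschitz continuity on a ball containing $C$ in its interior is enough, since one may multiply $f(x,\xi)-f(x_0,\xi)$ by a smooth cutoff.

If every $f(\cdot,\xi)$ is directionally differentiable, dominated convergence gives $F'(x;d)=\mathbb E[f'(x,\xi;d)]$. A second application to (2.2) shows that $F$ is semismooth when every $f(\cdot,\xi)$ is; compare [13].

We measure stationarity by the *residual*

$$
\rho(x):=|\nabla F|_C(x),\qquad x\in C.
$$

It vanishes exactly at B-stationary points, and it bounds the error in the KKT system of the true problem.

**Lemma 2.1** *For every $x\in C$ there are $\lambda\ge0$ and $\mu$ such that $\lambda^Tg(x)=0$ and*

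$$
\operatorname{dist}\big(0,\ \partial F(x)+\partial(\lambda^Tg+\mu^Th)(x)+\mathcal N_{\mathcal X}(x)\big)\le\rho(x).
$$

**Proof.** For $s>\rho(x)$, the point $x$ is a local minimizer of $F+s\|\cdot-x\|$ on $C$. The multiplier rule for Lipschitz programs and the sum rule [11, Chapters 3 and 5] give the inequality with $s$ on the right. As $s\downarrow\rho(x)$, the multipliers stay bounded by Assumption 2.1(iii), and we pass to the limit. ■

We next construct an exact penalty. Put $\mathcal K:=R^p_-\times\{0\}^q\times\mathcal X$, where $p$ and $q$ are the numbers of components of $g$ and $h$, and let

$$
v(x):=\operatorname{dist}\big((g(x),h(x),x),\mathcal K\big).
$$

The function $v$ is semismooth and vanishes exactly on $C$.

**Lemma 2.2** *There are $r_0,K>0$, depending only on the constraints, with the following property. Let*

$$
U:=\{x:\operatorname{dist}(x,C)\le r_0\},\qquad R_0:=\operatorname{diam}U,\qquad\Phi:=F+KLv.
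$$

*Then*

(a) $|\nabla\Phi|(x)\ge L$ *for* $x\in U\setminus C$;

(b) $\Phi(x)\ge F^*+LR_0$ *if* $r_0/2\le\operatorname{dist}(x,C)\le r_0$;

(c) $\min_U\Phi=F^*$.

**Proof.** We first show that $|\nabla v|\ge c_0$ on $U\setminus C$ for some $c_0,r_0>0$. Otherwise there are infeasible points $x_k\to\bar x\in C$ with $|\nabla v|(x_k)\to0$. Then $\operatorname{dist}(0,\partial v(x_k))\to0$.

Off $\mathcal K$, the distance to $\mathcal K$ is $C^1$. Its gradient $(\lambda_k,\mu_k,\nu_k)$ at $(g(x_k),h(x_k),x_k)$ is a unit normal to $\mathcal K$ at the nearest point, and

$$
\partial v(x_k)=\partial(\lambda_k^Tg+\mu_k^Th)(x_k)+\nu_k.
$$

In the limit we obtain a unit normal $(\lambda,\mu,\nu)$ to $\mathcal K$ at $(g(\bar x),0,\bar x)$ such that $0\in\partial(\lambda^Tg+\mu^Th)(\bar x)+\nu$. Assumption 2.1(iii) forces $(\lambda,\mu)=0$, and hence $\nu=0$. This is a contradiction.

Let $v_0>0$ be the minimum of $v$ on the set in (b), and put $K:=\max\{2/c_0,\,2R_0/v_0\}$. Since $F$ is $L$-Lipschitz, (a) and (b) follow. By (b), a minimizer of $\Phi$ on $U$ is an interior point, so its slope is zero. By (a) it is feasible, which proves (c). ■

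We use two independent i.i.d. sequences with the law of $\xi$, the first for optimization and the second for selection. Averages over their first $N$ terms are denoted by $\mathbb E_N$ and $\tilde{\mathbb E}_N$. The corresponding sample objectives are $F_N$ and $\tilde F_N$. All minimizers and other selections are chosen measurably.

Call a sequence of events *rare* if almost surely only finitely many occur and, whenever $\mathbb E[e^{\tau\kappa}]<\infty$ for some $\tau>0$, their probabilities decay exponentially in $N$. Finite unions of rare sequences are rare.

**Lemma 2.3** *Let $\mathcal F_N$ consist of at most $J_N$ measurable functions with $|\phi|\le\kappa$, where $\log J_N=o(N)$. The family may be random, provided it is independent of the sample. Let $\mathcal G_N$ be a family each of whose members differs pointwise by at most $2\kappa/N$ from a member of $\mathcal F_N$. Then, for each $\varepsilon>0$, outside rare events,*

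$$
\sup_{\phi\in\mathcal G_N}|\mathbb E_N\phi-\mathbb E\phi|\le\varepsilon.
$$

**Proof.** Choose $M$ such that $\mathbb E[\kappa1_{\{\kappa>M\}}]\le\varepsilon/16$. By Hoeffding's inequality [7], the sampling errors of all the functions $\phi1_{\{\kappa\le M\}}$, $\phi\in\mathcal F_N$, are at most $\varepsilon/2$, except with probability $2J_Ne^{-N\varepsilon^2/(8M^2)}$. By the strong law and Chernoff's bound, $\mathbb E_N[\kappa1_{\{\kappa>M\}}]\le\varepsilon/8$ and $\mathbb E_N\kappa\le2L$ outside rare events. The total error is then at most $11\varepsilon/16+6L/N$. ■

## 3 Convergence Analysis for Semismooth Problems

### 3.1 Existence of sharp slices

An affine subspace is *rational* if it is defined by linear equations with rational coefficients. This includes $R^n$ and the points of $\mathbb Q^n$. A point $y\in A$ is a *sharp local minimizer* of $\varphi$ on $A$ if, for some $a>0$,

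$$
\varphi(z)\ge\varphi(y)+a\|z-y\|\quad\text{for all }z\in A\text{ near }y.
$$

**Lemma 3.1** *Let $\varphi$ be semismooth, let $A$ be a rational affine subspace of dimension $k$, and let $x\in A$ and $\varepsilon>0$. There is a point $y\in A\cap B(x,\varepsilon)$ such that*

$$
|\nabla\varphi|_A(y)\le k\,|\nabla\varphi|_A(x)+\varepsilon
$$

*and $y$ is a sharp local minimizer of $\varphi$ on some rational affine subspace of $A$.*

**Proof.** We use induction on $k$. If $k=0$, or if $\varphi'(x;u)>0$ for every unit vector $u$ parallel to $A$, then $x$ is a sharp local minimizer on $A$ and we take $y=x$.

Otherwise put $s:=|\nabla\varphi|_A(x)\ge0$. By (2.1), there is a unit vector $u$ parallel to $A$ with $\varphi'(x;u)=-s$. Let $L_0\ge1$ be a Lipschitz constant of $\varphi$ near $x$, and fix $\gamma\in(0,1/2)$. Choose a unit vector $\bar u$, parallel to $A$ and proportional to a rational vector, such that $\|\bar u-u\|\le\gamma$. For small $t>0$, let $B_t:=B(x+tu,\gamma t)$.

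(i) *The derivative along $\bar u$ is controlled throughout $B_t$.* For $z\in B_t$, the unit vector $e:=(z-x)/\|z-x\|$ satisfies $\|e-u\|\le2\gamma$. By (2.2), $\varphi'(z;e)-\varphi'(x;e)\to0$ as $t\downarrow0$, uniformly in $z\in B_t$. Directional derivatives are $L_0$-Lipschitz in the direction. Hence, for small $t$,

$$
|\varphi'(z;\bar u)|\le s+6L_0\gamma\quad\text{for all }z\in B_t.\tag{3.1}
$$

Thus $\varphi$ is $(s+6L_0\gamma)$-Lipschitz on every segment in $B_t$ parallel to $\bar u$.

(ii) *A rational cross-section contains a point of slope at most $s+\gamma$.* Choose a rational point $c\in A$ with $\|c-x-tu\|\le t^2$, and put

$$
A':=\{z\in A:\bar u^T(z-c)=0\},\qquad\psi(z):=\varphi(z)-\varphi(x)+s\|z-x\|.
$$

The subspace $A'$ is rational and has dimension $k-1$. The first-order expansion at $x$ gives $\psi(c)=o(t)$ and $\psi\ge-o(t)$ on $A\cap B_t$.

For small $t$ we have $B(c,\gamma t/2)\subset\operatorname{int}B_t$. Let $z_0$ minimize $\psi+\gamma\|\cdot-c\|$ on $A'\cap B(c,\gamma t/2)$. Then

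$$
\gamma\|z_0-c\|\le\psi(c)-\psi(z_0)\le o(t).
$$

So, for small $t$, the ball constraint is inactive at $z_0$. It follows that $|\nabla\varphi|_{A'}(z_0)\le s+\gamma$.

(iii) *Induction.* Fix such a $t$, small enough that also $B_t\subset B(x,\varepsilon)$. The induction hypothesis at $z_0$ gives a point $y\in A'\cap\operatorname{int}B_t$ that is a sharp local minimizer on a rational affine subspace of $A'$ and satisfies

$$
|\nabla\varphi|_{A'}(y)\le(k-1)(s+\gamma)+\gamma.
$$

Any $w\in A$ near $y$ is reached from $y$ by a step in $A'$ followed by a step parallel to $\bar u$, each of length at most $\|w-y\|$. By (3.1),

$$
|\nabla\varphi|_A(y)\le|\nabla\varphi|_{A'}(y)+s+6L_0\gamma\le ks+(k+6L_0)\gamma.
$$

It remains to choose $\gamma\le\varepsilon/(k+6L_0)$. ■

### 3.2 Convergence of the residual

Let $S_1,S_2,\dots$ enumerate the nonempty sets $C\cap A\cap B$, where $A$ is a rational affine subspace and $B$ is a closed ball with rational centre and radius. Repetitions are allowed.

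**Algorithm 3.1 (sliced SAA)**

1. For $j=1,\dots,N$, find a global minimizer $x_N^j$ of $F_N$ on $S_j$.
2. Let $x_N$ be a point among $x_N^1,\dots,x_N^N$ that minimizes $\tilde F_N(x)+|\nabla\tilde F_N|_C(x)$.

The algorithm uses neither $L$ nor the penalty function.

**Theorem 3.1** *Let Assumption 2.1 hold. Suppose that $F$ is semismooth and every $f(\cdot,\xi)$ is directionally differentiable. Both conditions hold if every $f(\cdot,\xi)$ is semismooth. Then the output $x_N\in C$ of Algorithm 3.1 satisfies*

$$
\rho(x_N)\to0\quad\text{and}\quad F(x_N)\to F^*\qquad\text{almost surely.}
$$

*If moreover $\mathbb E[e^{\tau\kappa}]<\infty$ for some $\tau>0$, then for every $\varepsilon>0$ there are $c_1,c_2>0$, depending on the problem and on $\varepsilon$, such that*

$$
\operatorname{Prob}\{\rho(x_N)+F(x_N)-F^*>\varepsilon\}\le c_1e^{-c_2N}.
$$

**Proof.** Fix $\varepsilon\in(0,L)$.

(i) *There is a good slice.* Let $x^*$ solve (1.1). By Lemma 2.2(c), $|\nabla\Phi|(x^*)=0$. Apply Lemma 3.1 to $\Phi$ at $x^*$ with $A=R^n$. It gives points $y$ arbitrarily near $x^*$, of arbitrarily small slope, that are sharp local minimizers of $\Phi$ on rational affine subspaces. By Lemma 2.2(a), these points are feasible.

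On $C$ we have $\Phi=F$ and $\rho\le|\nabla\Phi|$. Hence there are an index $j$, a point $y\in S_j$ and a number $a>0$ such that

$$
\rho(y)+F(y)-F^*\le\varepsilon,\qquad F(z)\ge F(y)+a\|z-y\|\quad(z\in S_j).\tag{3.2}
$$

None of them depends on the samples.

(ii) *SAA on this slice returns $y$ exactly.* On the compact set $I:=[0,R_0]\times\{d:\|d\|=1\}$, define

$$
Q(t,d,\xi):=\frac{f(y+td,\xi)-f(y,\xi)}{t}\quad(t>0),\qquad Q(0,d,\xi):=f'(y,\xi;d).
$$

This function is continuous in $(t,d)$ and bounded by $\kappa(\xi)$. By dominated convergence and compactness, $I$ is covered by finitely many relatively open sets $V$ with $\mathbb E[\sup_VQ-\inf_VQ]\le a/4$. Apply Lemma 2.3 to these finitely many suprema and infima. Outside rare events we get $|\mathbb E_NQ-\mathbb EQ|\le a/2$ on $I$. Then (3.2) gives

$$
F_N(z)\ge F_N(y)+\tfrac a2\|z-y\|\quad(z\in S_j),
$$

so $x_N^j=y$.

(iii) *The selection is accurate.* The candidates are independent of the second sample. Consider the functions

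$$
f'(x_N^i,\cdot\,;d)\quad\text{and}\quad\frac{f(x_N^i,\cdot)-f(y,\cdot)}{R_0},\qquad i\le N,\ \|d\|\le1.
$$

Restricting $d$ to a $(1/N)$-net leaves at most $N((3N)^n+1)$ functions, so Lemma 2.3 applies. By (2.1), outside rare events, every candidate $x$ satisfies

$$
\big||\nabla\tilde F_N|_C(x)-\rho(x)\big|\le\varepsilon,\qquad\big|\tilde F_N(x)-\tilde F_N(y)-F(x)+F(y)\big|\le\varepsilon.
$$

Since $y$ is a candidate, we conclude that $\rho(x_N)+F(x_N)-F^*\le4\varepsilon$ outside rare events. Both assertions follow. ■

The dependence of the constants on the problem is unavoidable, as Theorem 5.2(c) will show. A uniform rate needs a bound on how much the functions can oscillate.

## 4 Convergence Rate for Differences of Convex Functions

In this section we add the following assumption.

**Assumption 4.1** We have $f=f_1-f_2$, where each $f_i(x,\cdot)$ is measurable and integrable, and each $f_i(\cdot,\xi)$ is convex and $(L/2)$-Lipschitz. Every component of $g$ and $h$ is a difference of Lipschitz convex functions.

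After scaling $f$, we take $L=1$ in the algorithm and in the proofs.

Let $W$ be the sum of all the convex functions in the decompositions of the components of $g$ and $h$. The distance to $\mathcal K$ is a supremum of affine functions whose linear coefficients lie in $[-1,1]$. Hence $v+W$ is convex, and

$$
\Phi=H_1-H_2,\qquad H_1:=\mathbb E[f_1]+K(v+W),\qquad H_2:=\mathbb E[f_2]+KW.
$$

Both $H_i$ are convex and $\Lambda$-Lipschitz, for a constant $\Lambda\ge\max\{1,R_0/r_0\}$ that depends only on the constraints. The method uses $r_0$, $K$ and $\Lambda$, but not the decomposition of $f$.

### 4.1 Adaptive slicing

Subdifferentials need not converge uniformly. Around one fixed point, however, the sampling error is controlled at all scales at once.

**Lemma 4.1** *Let $\phi(\cdot,\xi)$ be convex and $1$-Lipschitz, with $\phi(x,\cdot)$ measurable and integrable. Put $Z(x):=(\mathbb E_m-\mathbb E)\phi(x,\cdot)$. Fix $y\in R^n$ and $\theta,\alpha\in(0,1)$. With probability at least $1-\alpha$, all $x,w\in B(y,R_0)$ satisfy*

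$$
|Z(x)-Z(w)|\le c\sqrt{\frac{n\log(3m/\theta)+\log(1/\alpha)}{m}}\ \big(\|x-w\|+\theta\|x-y\|\big),
$$

*where $c$ is an absolute constant.*

**Proof.** For $s\in(0,R_0]$ and $\|d\|\le1$, let $Q(s,d):=(\phi(y+sd,\xi)-\phi(y,\xi))/s$. Let $Q(0,d)$ be the directional derivative. Then $|Q|\le1$, and $Q$ is $1$-Lipschitz in $d$ and continuous and nondecreasing in $s$. Define

$$
\psi(s,d,e):=\frac{Q(s,d)-Q(s,e)}{\|d-e\|+\theta}\in[-1,1].
$$

This function is $(2/\theta)$-Lipschitz in each of $d$ and $e$.

Put $\tau:=\theta/m$, and take a $\tau$-net of the unit ball with at most $(3/\tau)^n$ points. For each pair $(d,e)$ of net points, split $[0,R_0]$ into at most $5/\tau$ intervals on each of which $\mathbb E[Q(s,d)+Q(s,e)]$ increases by at most $\tau$.

Consider one such interval, with left end $s_0$. Let $\omega(\xi)$ be the increase of $Q(s,d)+Q(s,e)$ across it. If $s$ is in the interval and $d',e'$ are within $\tau$ of $d,e$, monotonicity gives

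$$
|\psi(s,d',e')-\psi(s_0,d,e)|\le(4\tau+\omega)/\theta.
$$

After truncation to $[-1,1]$, we have at most $J:=(3/\tau)^{2n}(5/\tau)$ pairs of lower and upper bounds. Each pair has mean gap at most $10/m$, and every $\psi$ lies between the members of some pair. Hoeffding's inequality gives, with probability at least $1-\alpha$,

$$
\sup|(\mathbb E_m-\mathbb E)\psi|\le10/m+\sqrt{2\log(4J/\alpha)/m}.
$$

Finally, write $x=y+sd$ and $w=y+se$ with $s:=\max\{\|x-y\|,\|w-y\|\}$. Then

$$
Z(x)-Z(w)=(\|x-w\|+\theta s)\,(\mathbb E_m-\mathbb E)\psi(s,d,e),
$$

and $s\le\|x-y\|+\|x-w\|$. ■

Given $\alpha\in(0,1)$, set

$$
\ell:=\log\frac{4\Lambda N}{\alpha},\quad T:=\lceil7n\ell\rceil,\quad m:=\Big\lfloor\frac NT\Big\rfloor,\quad\gamma:=\frac1{4\Lambda N},\quad\eta:=C_0\sqrt{\frac{n\ell}m},
$$

where $C_0\ge1$ is a sufficiently large absolute constant. Take $T$ disjoint batches of size $m$ from the first sample. Let $\Phi_0,\dots,\Phi_{T-1}$ be the corresponding sample versions of $\Phi$.

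**Algorithm 4.1 (adaptive slicing)** The algorithm builds a tree. Each node has an affine subspace $A$, a compact set $S\subseteq A$ and a centre $c$. The root has depth $0$, with $A=R^n$, $S=U$ and $c$ arbitrary. A node of depth $j<T$ is processed as follows.

1. Put $t_j:=5j\eta$ and $\hat G:=\Phi_j+t_j\|\cdot-c\|$. Form the nonempty compact set
$$
E:=\{x\in S:\ \hat G(x)\le\hat G(w)+\eta\|w-x\|\ \text{ for all }w\in S\}.
$$
2. If $E$ is a single point, record it as a candidate. The node is then terminal.
3. Otherwise choose $a,b\in E$ with $\|a-b\|=D:=\operatorname{diam}E$. Put
$$
u:=(a-b)/D,\qquad A_u:=\{w\in A:u^T(w-a)=0\}.
$$
Create three children, whose subspaces and centres are $(A,a)$, $(A,b)$ and $(A_u,a)$. The set $S$ of a child is the intersection of its subspace with the ball of radius $\gamma D$ about its centre.

The output $x_N$ is a candidate that minimizes $|\nabla(\tilde F_N+Kv)|$. If there is no candidate, any feasible point is returned.

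### 4.2 The rate

**Theorem 4.1** *Let Assumptions 2.1 and 4.1 hold. There is an absolute constant $C_1$ with the following property. If*

$$
\varepsilon_N:=\frac{C_1n^{5/2}\log^2(4\Lambda N/\alpha)}{\sqrt N}<1,
$$

*then, with probability at least $1-\alpha$, the output of Algorithm 4.1 satisfies*

$$
x_N\in C,\qquad\rho(x_N)\le L\varepsilon_N,\qquad F(x_N)-F^*\le LR_0\varepsilon_N.
$$

*The constants $\Lambda$ and $R_0$ depend only on the constraints.*

**Proof.** For large $C_1$, the condition $\varepsilon_N<1$ ensures that $m\ge1$ and

$$
4\Lambda\gamma=1/N\le\eta\le4C_0n\ell/\sqrt N<1/2.
$$

We follow one path in the tree. It is selected in step (iii) below by a rule that uses the true functions $H_i$. Its node at depth $j$ depends only on batches $0,\dots,j-1$.

At that node, let $y$ minimize $G:=\Phi+t_j\|\cdot-c\|$ on $S$, and put $Z:=\Phi_j-\Phi$. Apply Lemma 4.1 to $f_1$ and $f_2$, conditionally on the earlier batches, with $\theta=\gamma^2$ and failure probability $\alpha/(4T)$. By the choice of $C_0$, with probability at least $1-\alpha/2$ every processed node on the path satisfies

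$$
|Z(x)-Z(w)|\le\eta\big(\|x-w\|+\gamma^2\|x-y\|\big)\qquad(x,w\in B(y,R_0)).\tag{4.1}
$$

We work on this event. Steps (i) and (ii) are proved together by induction on the depth. They show in particular that $S\subseteq U$, so (4.1) applies on $S$.

(i) *Points of $E$ are nearly stationary.* Taking $x=y$ in (4.1) shows that $y\in E$. Hence $\|x-y\|\le D$ for all $x\in E$. By the definition of $E$ and (4.1),

$$
\Phi(w)-\Phi(x)\ge-(t_j+2\eta)\|w-x\|-\eta\gamma^2D\qquad(x\in E,\ w\in S).\tag{4.2}
$$

(ii) *The balls are nested.* At the root, comparison with $y$ gives $\Phi(x)\le F^*+2\eta R_0$ for $x\in E$. By Lemma 2.2(b), $\operatorname{dist}(x,C)<r_0/2$. Since $\gamma R_0\le r_0/4$, the balls of the children lie in the interior of $U$.

At every other node on the path, with ball $B(c,r)$, we claim that

$$
G(w)-G(c)\ge3\eta\|w-c\|-\eta\gamma r\qquad(w\in S).\tag{4.3}
$$

Indeed, $S$ is contained in the parent's set by induction. So (4.3) follows from (4.2) at the parent and from $t_j=t_{j-1}+5\eta$.

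For $x\in E$, the definition of $E$ and (4.1) give $G(x)-G(c)\le2\eta\|x-c\|+\eta\gamma^2r$. Together with (4.3), this yields $\|x-c\|\le2\gamma r$. Thus $D\le4\gamma r$. As $\gamma\le1/4$, the set $E$ and the balls of the children lie in $B(c,3r/4)$.

(iii) *Either a set of subgradients shrinks, or $u$ is a flat direction.* To a node with ball $B(c,r)$, attach the convex bodies

$$
M^i:=\operatorname{conv}\Big(\bigcup_{x\in B(c,r)}\partial H_i(x)\Big)+B(0,\eta),\qquad i=1,2.
$$

To the root attach $M^i:=B(0,\Lambda+\eta)$. By (ii), these bodies decrease along the path. Let $M^i_a$ and $M^i_b$ be the bodies of the children centred at $a$ and $b$.

Take $x\in B(a,\gamma D)$ and $x'\in B(b,\gamma D)$, with subgradients $\zeta\in\partial H_i(x)$ and $\zeta'\in\partial H_i(x')$. Since $(\zeta-\zeta')^T(x-x')\ge0$, we have

$$
u^T(\zeta-\zeta')\ge-4\Lambda\gamma\ge-\eta.
$$

Therefore $M^i_a\cap M^i_b$ has width at most $3\eta$ in the direction $u$.

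*Case 1: for some $i$, the body $M^i_a$ has width at least $6n\eta$ in the direction $u$.* A convex body with width $\omega$ in the direction $u$, and with a perpendicular section of $(n-1)$-dimensional volume $\sigma$, has volume at least $\sigma\omega/n$. This is because it contains the cones from that section to its two extreme points in the direction $u$. Hence $\operatorname{vol}(M^i_a\cap M^i_b)\le\frac12\operatorname{vol}M^i_a$, and

$$
\operatorname{vol}M^i\ge\tfrac12\operatorname{vol}M^i_a+\operatorname{vol}M^i_b.
$$

One of the children $(A,a)$ and $(A,b)$ therefore has an $i$-th body of volume at most $\frac23\operatorname{vol}M^i$. The path moves to that child.

*Case 2: both widths are less than $6n\eta$.* Put $r':=\gamma D$. The values $\Phi'(x;u)$, $x\in B(a,r')$, lie in an interval of length $12n\eta$. By (4.2),

$$
\Phi(a\pm r'u)-\Phi(a)\ge-(t_j+3\eta)r'.
$$

Integrating along the two segments shows that one of these values is at least $-(t_j+3\eta)$ and one is at most $t_j+3\eta$. Consequently

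$$
|\Phi'(x;u)|\le t_j+3\eta+12n\eta\le7T\eta\qquad(x\in B(a,r')).\tag{4.4}
$$

The path moves to the child $(A_u,a)$.

(iv) *The path ends at a good candidate.* Every body contains a ball of radius $\eta$. Thus Case 1 occurs at most

$$
\frac{2n\log(1+\Lambda/\eta)}{\log(3/2)}\le5n\ell
$$

times. Case 2 lowers the dimension, so it occurs at most $n$ times. The path therefore reaches a terminal node at a depth $j\le6n\ell\le T-1$.

At this node $E=\{y\}$. By (ii), $y$ is a local minimizer of $G$ on $A$, so $|\nabla\Phi|_A(y)\le t_j\le5T\eta$. The directions used in Case 2 form an orthonormal basis of the orthogonal complement of $A-A$. Each of them satisfies (4.4) on a neighbourhood of $y$. As in step (iii) of the proof of Lemma 3.1,

$$
|\nabla\Phi|(y)\le5T\eta+7\sqrt n\,T\eta\le12\sqrt n\,T\eta.
$$

(v) *Selection.* There are at most $3^T$ candidates, all independent of the second sample. Use (2.1), a $(1/N)$-net of directions and Hoeffding's inequality. With probability at least $1-\alpha/2$, all their slopes are estimated to within

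$$
\frac2N+\sqrt{\frac{2\log(4\cdot3^T(3N)^n/\alpha)}N}=O\Big(\sqrt{\frac{n\ell}N}\Big).
$$

Since $\sqrt n\,T\eta=O(n^{5/2}\ell^2/\sqrt N)$, we obtain $|\nabla\Phi|(x_N)\le\varepsilon_N<1$ for large $C_1$.

On every branch of the tree, the first radius is at most $\gamma R_0$, and each later radius is at most half the previous one. So $x_N$ is within $2\gamma R_0\le r_0/2$ of the root's set $E$. This gives $x_N\in U$ and

$$
\Phi(x_N)\le F^*+2\eta R_0+4\Lambda\gamma R_0\le F^*+R_0\varepsilon_N.
$$

By Lemma 2.2(a), $x_N$ is feasible. Finally, $\rho(x_N)\le|\nabla\Phi|(x_N)$. ■

The power $N^{-1/2}$ cannot be improved. For $f(x,\xi)=(x-\xi)^2/2$ on $[-1,1]$ with $\xi=\pm1$, the residual equals $|x-\mathbb E\xi|$, which is the error in estimating a mean.

## 5 Integrands That Are Only Lipschitz

We now drop the directional differentiability of the integrand and return to the generality of [9]. The residual at the output can then no longer be controlled, so we consider

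$$
\rho_\delta(x):=\inf\{\rho(z):z\in C\cap B(x,\delta)\}.
$$

Theorems 5.1 and 5.2 determine how fast $\delta$ may decrease when $F$ is semismooth. For a function $\varphi$ and a point $x\in C$, put

$$
\sigma_\delta(\varphi,x):=\frac1\delta\Big(\varphi(x)-\min_{C\cap B(x,\delta)}\varphi\Big).
$$

**Theorem 5.1** *Let Assumption 2.1 hold and let $F$ be semismooth. Let $\delta_N\downarrow0$ with $\log\log(1/\delta_N)=o(N)$. In Algorithm 3.1, replace $|\nabla\tilde F_N|_C(x)$ by $\sigma_{\delta_N}(\tilde F_N,x)$. Then, almost surely, $\rho_{\delta_N}(x_N)\to0$ and $F(x_N)\to F^*$.*

**Proof.** We first note that $\rho_\delta(x)\le\sigma_\delta(F,x)$. Indeed, if $s>\sigma_\delta(F,x)$, a minimizer $z$ of $F+s\|\cdot-x\|$ on $C\cap B(x,\delta)$ satisfies $\|z-x\|<\delta$. Hence $\rho(z)\le s$.

Fix $\varepsilon\in(0,L)$. Step (i) of the proof of Theorem 3.1 did not use directional differentiability of $f$. So there are $j$, $y$ and $a$ satisfying (3.2). Consider the functions

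$$
\phi_z:=\frac{f(z,\cdot)-f(y,\cdot)}{\|z-y\|},\qquad\delta_N/N\le\|z-y\|\le R_0.
$$

If $\|z-z'\|\le\|z-y\|/N$, then $|\phi_z-\phi_{z'}|\le2\kappa/N$. A net of this relative accuracy needs at most $(4N+1)^n$ points in each of $O(\log(N/\delta_N))$ dyadic shells about $y$. The logarithm of its size is $o(N)$.

By Lemma 2.3 and (3.2), outside rare events $F_N(z)>F_N(y)$ for every $z\in S_j$ with $\|z-y\|\ge\delta_N/N$. Hence $\|x_N^j-y\|\le\delta_N/N$. The definition of $\rho(y)$ and the Lipschitz continuity of $F$ now give

$$
\sigma_{\delta_N}(F,x_N^j)+F(x_N^j)-F^*\le\varepsilon+o(1).
$$

For the selection, apply Lemma 2.3 to the second sample and the functions

$$
\frac{f(x_N^i+\delta_Nd,\cdot)-f(x_N^i,\cdot)}{\delta_N},\qquad\frac{f(x_N^i,\cdot)-f(y,\cdot)}{R_0},\qquad i\le N,\ \|d\|\le1.
$$

As in the proof of Theorem 3.1, we get $\sigma_{\delta_N}(F,x_N)+F(x_N)-F^*\le6\varepsilon$ outside rare events. ■

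In the next theorem, a *method* is any sequence of measurable maps that take $2N$ samples and an independent random seed to a point $x_N\in[0,1]$. It may use complete knowledge of $f$.

**Theorem 5.2** *Let $C=\mathcal X=[0,1]$. There are an integrand $f$, $1$-Lipschitz in $x$, and distributions $P_{\theta,\beta}$, for $\theta\in[0,1)$ and $\beta\in(0,1]$, under which*

$$
F(x)=\tfrac\beta3|x-\theta|+\text{const}\qquad(x\in[0,1]).
$$

*Every method has the following properties.*

(a) *For $\beta=1$ and almost every $\theta$, almost surely $\rho(x_N)=1/3$ for all $N$.*

(b) *If $\delta_N\downarrow0$ and $\limsup_NN^{-1}\log\log(1/\delta_N)>0$, then for some $(\theta,\beta)$ the sequence $\rho_{\delta_N}(x_N)$ does not tend to zero in probability.*

(c) *For every $N$ there is a further distribution, under which $f(\cdot,\xi)$ is piecewise linear, such that $\rho(x_N)=1/3$ with probability at least $5/6$.*

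**Proof.** We use binary expansions that do not end in ones. A scenario is a sequence $\xi=(\xi_j)_{j\ge1}$, which can be coded as one real number. Each entry is either a blank or a pair $(b,\omega)$, with $b\in\{0,1\}$ and $\omega\in\{\text{stop},\text{flip}\}$.

Let $x\in[0,1)$ have digits $x^{(j)}$. Call $j$ a *conflict* if $\xi_j=(b,\omega)$ with $b\ne x^{(j)}$. Let $J$ be the first conflict marked stop, and let $\nu$ be the number of conflicts before $J$. Put

$$
s(x,\xi):=(-1)^\nu(2x^{(J)}-1),\qquad f(x,\xi):=\int_0^xs(z,\xi)\,dz,
$$

where $s:=0$ if there is no such $J$ or if $x\notin[0,1)$.

Under $P_{\theta,\beta}$, a scenario is *active* with probability $\beta$, and is otherwise entirely blank. The entries of an active scenario are independent. Its $j$-th entry is blank, $(\theta^{(j)},\text{stop})$ or $(\theta^{(j)},\text{flip})$, each with probability $1/3$.

Fix $x\ne\theta$, and let $j$ be the first digit at which they differ. There is no conflict before $j$. If $\xi_j$ is marked stop, then $s(x,\xi)=\operatorname{sign}(x-\theta)$. In an active scenario, the other two values of $\xi_j$ are equally likely and give opposite values of $s$. Thus $\mathbb E[s(x,\xi)]=(\beta/3)\operatorname{sign}(x-\theta)$. So $F$ has the stated form, and $\rho(x)=\beta/3$ for $x\ne\theta$.

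Now draw $\theta$ uniformly. Suppose that $M$ of the $2N$ samples are active. Each position is then blank in all samples with probability $3^{-M}$, independently of the other positions and of $\theta$. Given the samples, the digits of $\theta$ at those positions are independent fair bits.

Let $Y_k$ count those positions among the first $k$. Given the samples, each dyadic interval of length $2^{-k}$ contains $\theta$ with probability at most $2^{-Y_k}$. Therefore

$$
\operatorname{Prob}\{|x_N-\theta|\le2^{-k}\mid M\}\le3\,\mathbb E[2^{-Y_k}\mid M]\le3\exp(-k3^{-M}/2).\tag{5.1}
$$

(a) Letting $k\to\infty$ gives $\operatorname{Prob}\{x_N=\theta\}=0$ for every $N$. The claim follows from Fubini's theorem.

(b) Put $k_N:=\lfloor\log_2(1/\delta_N)\rfloor$. For some $c\in(0,1]$, we have $k_N\ge e^{cN}$ along a subsequence. Take $\beta:=c/10$. With probability tending to one, $M\le4\beta N$, and then $3^M\le e^{cN/2}$. By (5.1), $\operatorname{Prob}\{|x_N-\theta|\le\delta_N\}\to0$ along the subsequence. If $\rho_{\delta_N}(x_N)\to0$ in probability for every $\theta$, dominated convergence would make this probability tend to one.

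(c) Take $\beta=1$ and $k:=6\cdot3^{2N}$, and make all entries after the $k$-th blank. Then $f(\cdot,\xi)$ is piecewise linear. The calculation above gives $\rho=1/3$ outside the closure of the dyadic interval of length $2^{-k}$ containing $\theta$. Estimate (5.1) still holds, and its right side is at most $3e^{-3}<1/6$. Some value of $\theta$ attains this bound on the average. ■

## 6 Applications to SMPEC

Deterministic complementarity constraints fit (1.1) through the componentwise minimum, provided Assumption 2.1(iii) holds. In the stochastic mathematical program with equilibrium constraints (SMPEC) of [9], the constraints also contain expectations:

$$
\min\ F(x)\quad\text{s.t.}\quad x\in\mathcal X,\quad0\le\bar G(x)\perp\bar H(x)\ge0,\tag{6.1}
$$

where $\bar G(x):=\mathbb E[G(x,\xi)]$ and $\bar H(x):=\mathbb E[H(x,\xi)]$ take values in $R^m$. Exact feasibility cannot in general be obtained from finitely many samples, so we allow a tolerance.

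Suppose that $\mathcal X$ is compact and convex and that (6.1) is feasible. Suppose also that $f$ and all components of $G$ and $H$ are semismooth in $x$ and satisfy Assumption 2.1(ii). For $\beta,b>0$, consider

$$
\begin{aligned}
\min\quad&F(x)+\beta\|\bar G(x)-y\|^2+\beta\|\bar H(x)-z\|^2\\
\text{s.t.}\quad&(x,y,z)\in\mathcal X\times[-b,b]^{2m},\quad\min\{y,z\}=0.
\end{aligned}\tag{6.2}
$$

With an independent copy $\xi'$ of $\xi$, its objective is the expectation of

$$
f(x,\xi)+\beta(G(x,\xi)-y)^T(G(x,\xi')-y)+\beta(H(x,\xi)-z)^T(H(x,\xi')-z).\tag{6.3}
$$

**Theorem 6.1** *Under these hypotheses, fix $\varepsilon\in(0,1)$ and choose*

$$
\beta\ge\varepsilon^{-2}\Big(1+\max_{\mathcal X}F-\min_{\mathcal X}F\Big),\qquad b\ge1+\max_{\mathcal X}\big(\|\bar G\|+\|\bar H\|\big).
$$

*Almost surely, for all large $N$, the output $(x,y,z)$ of Algorithm 3.1 applied to (6.2) has the following properties.*

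(a) *We have $x\in\mathcal X$, $0\le y\perp z\ge0$, $\|\bar G(x)-y\|\le\varepsilon$ and $\|\bar H(x)-z\|\le\varepsilon$. The value $F(x)$ exceeds the optimal value of (6.1) by at most $\varepsilon$.*

(b) *With $\lambda:=2\beta(y-\bar G(x))$ and $\mu:=2\beta(z-\bar H(x))$,*

$$
(F-\lambda^T\bar G-\mu^T\bar H)'(x;d)\ge-\varepsilon\|d\|\qquad(d\in T_{\mathcal X}(x)).
$$

*Moreover, $|\lambda_i|\le\varepsilon$ if $y_i>0$; $|\mu_i|\le\varepsilon$ if $z_i>0$; and $\lambda_i,\mu_i\ge-\varepsilon$ if $y_i=z_i=0$.*

**Proof.** The integrand (6.3) is semismooth. By independence, it has an integrable Lipschitz modulus on every ball, so the cutoff remark after Assumption 2.1 applies.

We check the constraint qualification. If $y_i>0$, the gradient of $\min\{y_i,z_i\}$ is the unit vector along $z_i$, and the bounds on $z_i=0$ are inactive. The case $z_i>0$ is symmetric. If $y_i=z_i=0$, the bounds on both variables are inactive, and the Clarke generalized gradient of the minimum does not contain zero. In each case the $i$-th multiplier must vanish.

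By Theorem 3.1, the residual and the optimality gap for (6.2) are eventually at most $\varepsilon$. The optimal value of (6.2) is at most that of (6.1). With the choice of $\beta$, this proves (a).

By (a) and the choice of $b$, the bounds on $y$ and $z$ are inactive. To obtain (b), apply (2.1) to the directions $(d,0,0)$ and to the feasible coordinate directions in $y$ and $z$. ■

Part (b) is the system of strong stationarity with tolerance $\varepsilon$, written with the true expectations at the computed point. The maps $G$ and $H$ need not be differentiable, and no constraint qualification for (6.1) is used. Accordingly, we do not assert that the multipliers stay bounded as $\varepsilon\downarrow0$.

## 7 Conclusions

We have shown that convexity is not needed to find, from samples, a point with a small true KKT residual. Under Assumption 2.1, semismoothness of the integrand suffices. Uniformly Lipschitz convex decompositions of the data give the rate $N^{-1/2}$, up to logarithms and a polynomial factor in the dimension. For general Lipschitz integrands the task is impossible. When their expectation is semismooth, $\log\log(1/\delta_N)=o(N)$ is the exact condition for its relaxation to distance $\delta_N$.

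Our methods solve non-convex sample problems globally, whereas the method of [9] needs only their KKT points. Algorithm 4.1 may also explore a number of nodes exponential in $n$. We make no claim of computational efficiency, and we do not claim that the factor $n^{5/2}\log^2N$ is optimal or that it improves on [3] for convex integrands. We leave open whether Theorem 5.1 has an analogue when $F$ is an arbitrary Lipschitz function.
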